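# Thermal Spin-Glass Games: Exact Equilibrium Values under Asymmetric Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact results on the typical value of a zero-sum game usually rely on a bilinear or convex-concave payoff. We determine the value in mixed strategies for a family of games that are non-convex for both players. The players simultaneously choose points on high-dimensional spheres, and the payoff is a Gaussian mixed $p$-spin polynomial. We assume that its degrees in each player's variable are even or equal to one, and that it has linear, quadratic and coupling terms. Each player may be perfectly rational, thermal with any temperature, or limited to a sublinear number of gradient queries. For every pair of types, we prove that the game has a limiting value, given by a two-player Crisanti–Sommers functional. We construct near-optimal strategies that interact through only two overlaps. We also give a necessary and sufficient condition for a dimension-free number of gradient queries to secure the value against a perfectly rational opponent.

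## 1 Introduction

Min-max games model competition against an adversary, and in machine learning their payoffs are often non-convex for both sides. A pure equilibrium then need not exist, and the natural object is the von Neumann value in mixed strategies [10]. Worst-case theory offers little guidance about it. Even a first-order stationary point can require exponentially many queries [3].

Typical-case analysis asks instead what happens in a random game. Berg and Engel [2] used replicas to compute the value of a matrix game with independent entries. Ichikawa [16] gave each player a temperature and asked how the value depends on asymmetric rationality. That work motivates temperature by players who take only a few gradient steps, and it proposes correlated payoffs as a next step.

Two questions remain. The first is whether the mixed value can be computed when each player faces a glassy landscape, so that a single best response is already a spin-glass problem. The second concerns computation itself. If players are limited by gradient evaluations, each might always profit from computing more than the other. It is then unclear that the game has a value.

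This study answers both questions for simultaneous play on spheres, under Assumption 1 below. A near-optimal strategy consists of a predictable *root* and a random completion, drawn from many almost orthogonal choices. The opponent can exploit only the root. The complexity of a player's landscape, and the player's type, therefore enter through one single-player functional.

**Contributions.** Our main results are the following.

- **An exact value for every pair of types.** We prove a formula for the limiting value when each player is perfectly rational, thermal or gradient-limited (Theorem 6). The proof uses no replica ansatz.
- **A min-max theorem for gradient-limited players.** The value is the same for all query budgets that diverge and are sublinear in the dimension. At any fixed accuracy, boundedly many queries defend against all such budgets.
- **A sharp criterion for global equilibria.** A gradient-limited player secures the perfectly rational value exactly when an explicit function is concave (Corollary 7).

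## 2 Problem Setting

**Strategic-Form Spin-Glass Game.** The minimizer chooses a unit vector $x\in\mathbb R^N$ and the maximizer a unit vector $y\in\mathbb R^M$. With $L=\sqrt{NM}$, the payoff is
$$
H(x,y)=L^{-1/2}\sum_{p,q\ge0}\sqrt{c_{pq}}\,\langle G_{pq},x^{\otimes p}\otimes y^{\otimes q}\rangle ,
$$
where the tensors $G_{pq}$ have independent standard Gaussian entries. Thus
$$
\mathbb E\,H(x,y)H(x',y')=L^{-1}\xi(x\cdot x',\,y\cdot y'),\qquad \xi(s,t)=\sum_{p,q}c_{pq}s^pt^q .
$$
Subscripts on $\xi$ denote partial derivatives.

**Assumption 1.** The function $\xi$ is a polynomial with nonnegative coefficients and $c_{00}=0$. Every exponent that occurs is even or equal to one. The coefficients $c_{10},c_{01},c_{20},c_{02}$ are positive, and $c_{pq}>0$ for some $p,q\ge1$.

**Definition 2 (Thermodynamic Limit).** We let $N,M\to\infty$ with $N/M\to\gamma\in(0,\infty)$, and set $\gamma_x=\gamma^{1/2}$ and $\gamma_y=\gamma^{-1/2}$.

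We write w.h.p. for "with probability tending to one", and $o(1)$ for a quantity that tends to zero in probability.

## 3 Three Types of Rationality

A strategy assigns to each instance $H$ a probability measure on the player's sphere.

**Definition 3 (Types).** Each player has one of the following types $\star$.

- *Thermal*, $\star=\beta\in(0,\infty)$. Every strategy is allowed. Playing $\mu$ costs $\mathrm{KL}(\mu\|\mathrm{unif})/(\beta D)$, where $D$ is the player's dimension.
- *Perfectly rational*, $\star=\infty$. Every strategy is allowed at no cost.
- *Gradient-limited*, $\star=\nabla$. The strategy is the law, given $H$, of the output of a randomized algorithm. The algorithm makes at most $Q_L$ adaptive queries to $(H,\nabla H)$ on the product of the unit balls, where $Q_L\to\infty$ and $Q_L=o(L)$. Its other computations are unrestricted, and there is no cost.

We set $1/\beta=0$ for the last two types. The two budgets $Q_L$ may differ. The minimizer pays
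$$
U(\mu,\nu)=\iint H\,d\mu\,d\nu+\mathrm{cost}_x(\mu)-\mathrm{cost}_y(\nu).
$$
With two thermal players this is the simultaneous-move relaxation in [16]. Its saddle point is the logit quantal response equilibrium [19].

## 4 A Two-Player Crisanti–Sommers Functional

**One player.** Let $\eta$ be a polynomial with nonnegative coefficients and $\eta''(0)>0$, and put
$$
\kappa_t(u)=\frac1u+\eta''(t)\,u .
$$
For $q\in[0,1)$, let $\mathcal C_\nabla(q)$ be the set of positive, continuous, nonincreasing functions on $[q,1)$. Let $\mathcal C_\infty(q)$ consist of the concave ones, and $\mathcal C_\beta(q)$ of the concave ones with $\phi(t)\le\beta(1-t)$. Define
$$
T_\star(\eta,q)=\frac{\log(1-q)}{2\beta}+\frac12\min_{\phi\in\mathcal C_\star(q)}\int_q^1\Big[\kappa_t(\phi(t))-\frac1{\beta(1-t)}\Big]dt. \tag{1}
$$
The minimizer is unique (Lemma A.1). For gradient-limited players it is $(\eta'')^{-1/2}$, so $T_\nabla(\eta,q)=\int_q^1\sqrt{\eta''}$.

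At $q=1$ we set $T=-\infty$ and $\phi(1)=0$ for a thermal player. For the other types we set $T=0$ and $\phi(1)=\eta''(1)^{-1/2}$.

**Two players.** For $(a,b)\in(0,1]^2$, let $\eta_x(t)=\gamma_x\xi(t,b)$ and $\eta_y(t)=\gamma_y\xi(a,t)$. Write $T_x,T_y$ for (1) with the players' types, and define
$$
\mathcal P(a,b)=\sqrt{b\,\eta_y'(b)}+T_y(\eta_y,b)-\sqrt{a\,\eta_x'(a)}-T_x(\eta_x,a). \tag{2}
$$
Let $\phi_x,\phi_y$ be the corresponding minimizers, and put
$$
\chi_x=\sqrt{a/\eta_x'(a)},\qquad \chi_y=\sqrt{b/\eta_y'(b)},\qquad \hat\chi_x=\phi_x(a),\qquad \hat\chi_y=\phi_y(b).
$$
Each player imposes a penalty on the other for being predictable:
$$
\Lambda_y(R)=\gamma_x\Big[\chi_x\xi_1(a,R)+\int_a^1\xi_{11}(t,R)\phi_x(t)\,dt\Big],\qquad
\Lambda_x(R)=\gamma_y\Big[\chi_y\xi_2(R,b)+\int_b^1\xi_{22}(R,t)\phi_y(t)\,dt\Big].
$$

**Definition 4 (Saddle-Point Equations).** The pair $(a,b)$ is a *saddle* if $\chi_y<\hat\chi_y$ and
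$$
\Big(\frac1{\chi_y}-\frac1{\hat\chi_y}\Big)\big(1-\chi_y\hat\chi_y\,\eta_y''(b)\big)\ \ge\ \Lambda_y'(b),\quad\text{with equality if }b<1, \tag{3}
$$
and the same conditions hold with $(y,b)$ replaced by $(x,a)$.

These are the stationarity conditions of $\mathcal P$. A thermal player's overlap is always below one, because $\hat\chi=0$ at overlap one.

**Proposition 5.** Under Assumption 1, a saddle exists for every pair of types.

## 5 Typical Behavior in Spin-Glass Games

**Theorem 6.** Suppose Assumption 1 holds, and fix the types of the two players. Let $(a,b)$ be a saddle and $V=\mathcal P(a,b)$. For every $\varepsilon>0$ there are strategies $\mu,\nu$ of these types such that, for all sequences of strategies $\mu',\nu'$ of these types, w.h.p.
$$
U(\mu,\nu')\le V+\varepsilon,\qquad U(\mu',\nu)\ge V-\varepsilon .
$$
In particular, all saddles give the same $V$. If neither player is gradient-limited, then $\inf_\mu\sup_\nu U$ and $\sup_\nu\inf_\mu U$ converge to $V$ in probability.

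The strategies can be chosen with the following properties.

1. W.h.p., $\iint(x\cdot x'-a)^2d\mu\,d\mu\le\varepsilon$ and $\iint(y\cdot y'-b)^2d\nu\,d\nu\le\varepsilon$.
2. The strategy of a non-thermal player is uniform on a number of points bounded independently of $L$.
3. The strategy of a gradient-limited player uses a number of queries bounded independently of $L$.

The square roots in (2) are the payoffs of the two roots, which have squared norms $a$ and $b$. The terms $T_x$ and $T_y$ are the gains from the random completions. A single player's landscape may break replica symmetry to any order, yet each near-optimal strategy above has a concentrated overlap.

The main difficulty is to show that the root is a *global* best response to the opponent's strategy (Lemmas A.4 and B.2). All derivations are in Appendix A.

### 5.1 Perfect Rationality with Finitely Many Gradient Steps

**Corollary 7.** Under Assumption 1, let $(a,b)$ be a saddle for two perfectly rational players, with value $V$.

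1. Suppose $b=1$, or $t\mapsto\xi_{22}(a,t)^{-1/2}$ is concave on $[b,1]$. Then for every $\varepsilon>0$, a maximizer with boundedly many queries w.h.p. secures $V-\varepsilon$ against every minimizer.
2. Otherwise, there are $c>0$ and a strategy of the minimizer that w.h.p. holds any given maximizer with $o(L)$ queries to at most $V-c$.

The symmetric statement holds for the minimizer.

For example, let $H$ have degree at most four in $y$, and let $b<1$. The criterion then reads $12\sum_pc_{p4}a^p\le\sum_pc_{p2}a^p$. Whether a player's side of the game is tractable thus depends on $a$, the predictability of the opponent.

## 6 Related Work

**Typical-Case Min-Max Problems.** Independent payoffs are treated by replicas in [2, 16], and Cosson and Massoulié [8] bound the fluctuations of their value. Sequential non-convex games are studied by replicas in [17, 25]. Gordon's inequality [11] is exact for convex-concave problems [24], and a matrix version for non-convex problems appears in [1]. The cooperative problem, in which both spherical species maximize, is solved in [7]. We are not aware of an earlier formula for the mixed value of a non-convex spin-glass game. Games with computational costs were introduced in general form in [12].

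**Single-Player Spin Glasses.** The only deep result we use is the Crisanti–Sommers formula [9], proved in [23, 5] and at zero temperature in [6, 18]. Several ideas are borrowed.

- The decomposition into a root and a band of orthogonal replicas is due to Subag [21].
- The value $\int\sqrt{\eta''}$ is attained in [22] and shown to be optimal for Lipschitz algorithms by Huang and Sellke [14].
- The root iteration and its stability condition follow [15], with conditioning as in Bolthausen [13].
- The chaos argument in Lemma A.5 is Chatterjee's [4].

Our contribution is the equilibrium construction, the global best-response inequality, and the resulting formula.

## 7 Conclusion

For spherical games satisfying Assumption 1, temperature and gradient budgets lead to one value formula. A player's rationality changes only the single-player functional (1). We do not treat odd exponents above one, hypercube strategy sets, or the sequential nested free energy of [16]. The lower bound in Corollary 7 concerns gradient queries and is not a lower bound on running time.

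## Appendix A: Derivation

Constants $C$ may depend on $\xi$, $\gamma$, the types and the saddle. Facts (G1)–(G3) and Lemmas B.1–B.2 are in Appendix B.

### A.1 Saddle-Point Equations

**Lemma A.1.** The minimizer $\phi$ in (1) exists, is unique, and satisfies $\phi(q)\le\eta''(q)^{-1/2}$. For polynomials of bounded degree, both $\phi(q)$ and $\int_q^1f\phi$, with $f$ continuous, are continuous in $(\eta,q)$ up to $q=1$.

*Proof.* For type $\nabla$ the minimizer is explicit. For the other types, replacing $\phi$ by $\min\{\phi,\eta''(q)^{-1/2}\}$ preserves the class and does not increase the integrand. Compactness of bounded concave functions and Fatou's lemma give existence. Strict convexity gives uniqueness.

Substitute $\phi(t)=(1-q)\tilde\phi(\frac{t-q}{1-q})$. The class becomes independent of $q$, and the parameters enter only through a term linear in $\tilde\phi$. Limits of minimizers are therefore minimizers. The endpoint values converge as well, since concavity gives $\tilde\phi(\delta)\le\tilde\phi(0)\le\tilde\phi(\delta)/(1-\delta)$.

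It remains to let $q\to1$. In the thermal case, $\phi(q)\le\beta(1-q)\to0$. In the perfectly rational case, $\phi(q)\ge\eta''(1)^{-1/2}$, because otherwise that constant would be a better function. ∎

*Proof of Proposition 5.* Use $\kappa$ with $\eta=\eta_y$. The left side of (3) equals $\kappa_b(\chi_y)-\kappa_b(\hat\chi_y)$. Let $g_y(a,b)$ be this quantity minus $\Lambda_y'(b)$ when $\chi_y<\hat\chi_y$, and let $g_y=-\Lambda_y'(b)$ otherwise. Define $g_x$ in the same way. Both are continuous on $(0,1]^2$, and $\Lambda_y'(b)$ is positive and bounded.

As $b\to0$, we have $\chi_y\to0$ while $\hat\chi_y$ stays bounded below, uniformly in $a$. So $g_y>0$ at $b=\delta$ for small $\delta$, and likewise $g_x>0$ at $a=\delta$.

By Brouwer's theorem, the map sending $(a,b)$ to the projection of $(a+g_x,b+g_y)$ onto $[\delta,1]^2$ has a fixed point. There, either $g_y=0$, or $b=1$ and $g_y\ge0$. In both cases $\chi_y<\hat\chi_y$, since $\Lambda_y'(b)>0$. The same holds for $x$. ∎

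Fix a saddle. From now on, $\eta,\chi,\hat\chi,\phi$ without subscripts refer to the maximizer, and $\lambda=\Lambda_y'(b)$. If (3) is strict, so that $b=1$, we lower $\hat\chi$ until equality holds. Thus
$$
\chi<\hat\chi\le\eta''(b)^{-1/2},\qquad \lambda=\kappa_b(\chi)-\kappa_b(\hat\chi). \tag{4}
$$
Define
$$
\psi(t)=\min\{\hat\chi,\eta''(t)^{-1/2}\},\qquad K(q)=\frac12\int_b^q\kappa_t(\psi(t))\,dt .
$$
Note that $\psi(t)$ minimizes $\kappa_t$ on $(0,\hat\chi]$, and that $\psi=\hat\chi$ on $[0,b]$.

**Lemma A.2.**

(i) $K(q)+T_y(\eta,q)\le T_y(\eta,b)$ for all $q\in[0,1]$.

(ii) Let $a_0=b_0=0$, $a_{j+1}=\gamma_x\chi_x^2\xi_1(a_j,b_j)$ and $b_{j+1}=\gamma_y\chi_y^2\xi_2(a_j,b_j)$. Then $a_j\uparrow a$ and $b_j\uparrow b$, with $a_j<a$ and $b_j<b$.

*Proof.* (i) For $q\ge b$, use the restriction of $\phi$ as a trial function in (1), and note that $\phi\le\hat\chi$. For $q<b$, extend $\phi$ to the left by the constant $\hat\chi$.

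(ii) The iteration is monotone and fixes $(a,b)$. The strict inequalities follow from $c_{20},c_{02}>0$. Let $A$ be its Jacobian at $(a,b)$. Since $\xi$ has nonnegative coefficients, $d_j=(a-a_j,b-b_j)$ satisfies $d_{j+1}\le Ad_j$ coordinatewise.

By (4), $\kappa_b(\hat\chi)\ge2\sqrt{\eta''(b)}>2\eta''(b)\chi$. Hence
$$
\gamma_x\chi_x\xi_{12}(a,b)\le\lambda<\frac1{\chi_y}-\gamma_y\chi_y\xi_{22}(a,b).
$$
Together with the symmetric inequality, this says that $Av<v$ for $v=(\gamma_x\chi_x,\gamma_y\chi_y)$. So $d_j\to0$. ∎

### A.2 The Gradient Chain

Call a subspace of $\mathbb R^N\oplus\mathbb R^M$ *split* if it has the form $V^x\oplus V^y$. Let $V_0=\{0\}$, and let $V_{j+1}$ be the smallest split subspace containing $V_j$ and $\nabla H(V_j)$. Let $P_j$ be the orthogonal projection onto $V_j$.

Since $H$ is a polynomial, $\dim V_j$ is bounded independently of $L$. By interpolation, $V_j$ can be computed with boundedly many queries. For $w\in\bigcup_jV_j$, define the finite sum
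$$
Z(w)=(Z^x(w),Z^y(w))=\sum_{i\ge0}P_i^\perp\nabla H(P_iw).
$$
Its $i$-th term lies in $V_{i+1}\ominus V_i$, so
$$
P_{j+1}Z(w)=Z(P_jw). \tag{5}
$$

**Lemma A.3.** Fix $j$. Uniformly over $w=(u,v)$ and $w'=(u',v')$ in bounded subsets of $V_j$,
$$
\begin{aligned}
H(w)&=\langle w,Z(w)\rangle+o(1),\\
\langle Z^x(w),Z^x(w')\rangle&=\gamma_x\xi_1(u\cdot u',v\cdot v')+o(1),\\
\langle Z^y(w),Z^y(w')\rangle&=\gamma_y\xi_2(u\cdot u',v\cdot v')+o(1).
\end{aligned}
$$

*Proof.* We have
$$
H(P_{i+1}w)-H(P_iw)=\langle w,P_i^\perp\nabla H(P_iw)\rangle+H_{V_i}^{\ge2}(P_{i+1}w).
$$
By (G2), the last term is a fresh Gaussian polynomial with variance $O(1/L)$, evaluated on a known space of bounded dimension. It is therefore $o(1)$. Summing over $i$ gives the first identity.

For $i\ge1$, the $i$-th term of $Z(w)$ equals $P_i^\perp[\nabla H(P_iw)-\nabla H(P_{i-1}w)]$. This involves only $H^{\ge2}_{V_{i-1}}$, so it is fresh given $\mathcal F_{i-1}$. Its $M-O(1)$ coordinates in $(V_i^y)^\perp$ are independent. For the pair $w,w'$, each has covariance $L^{-1}(\xi_2^{(i)}-\xi_2^{(i-1)})$, where $\xi_2^{(i)}$ is $\xi_2$ evaluated at the overlaps of $P_iw$ and $P_iw'$. The term $i=0$ has covariance $L^{-1}\xi_2(0,0)$.

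The law of large numbers and telescoping give the third identity, and the second is symmetric. Uniformity holds because all these quantities are polynomials of bounded degree in boundedly many variables. ∎

### A.3 The Root Is a Global Best Response

Set $(m^0,n^0)=0$ and
$$
m^{j+1}=-\chi_xZ^x(m^j,n^j),\qquad n^{j+1}=\chi_yZ^y(m^j,n^j).
$$
By (5) and induction, $P_j(m^I,n^I)=(m^j,n^j)$ for $j\le I$. By Lemma A.3, $|m^j|^2=a_j+o(1)$ and $|n^j|^2=b_j+o(1)$.

Fix $J\ge1$. The *root* $(m,n)$ is $(m^J,n^J)$ rescaled so that $|m|^2=a$ and $|n|^2=b$. Let $\delta_J=(a-a_J+b-b_J)^{1/2}$, which tends to zero by Lemma A.2.

**Lemma A.4.** Fix $j\ge J$. Uniformly over $w\in V_j^y$ with $|w|\le1$, and with $R=n\cdot w$,
$$
H(m,w)\le\sqrt{b\eta'(b)}+\lambda(R-b)+K(|w|^2)-\gamma_x\chi_x\xi_1(a,R)+C\delta_J+o(1).
$$
The constant $C$ does not depend on $J$ or $j$.

*Proof.* Take $I>j+1$. By (G1), we may replace $(m,n)$ by $(\bar m,\bar n)=(m^I,n^I)$ at a cost of $C\delta_J$. So let $R=\bar n\cdot w$. We write $\approx$ and $\lesssim$ for relations whose errors vanish as $L\to\infty$ and then $I\to\infty$. Abbreviate $Y(w)=Z^y(\bar m,w)$.

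By Lemmas A.2 and A.3,
$$
\bar m\approx-\chi_xZ^x(\bar m,\bar n),\qquad \bar n\approx\chi Y(\bar n),\qquad \langle Y(w),Y(w')\rangle\approx\eta'(w\cdot w')
$$
for $w,w'$ in the unit ball of $V_I^y$. Consequently,
$$
H(\bar m,w)\approx-\gamma_x\chi_x\xi_1(a,R)+\langle w,Y(w)\rangle .
$$

To bound the last term, we insert $\bar n$ at the start of the chain. For $0\le i\le j+1$, let $P_i'$ be the projection onto $V_i^y+\mathbb R\bar n$, and put $w_i=P_i'w$ and $q_i=|w_i|^2$. Then $w_j=w$.

Let $i\le j$. Since $P_iw_i=P_iw$, identity (5) shows that $Y(w)-Y(w_i)$ is orthogonal to $V_{i+1}^y$. Since $w_i\cdot\bar n=w\cdot\bar n$, its inner product with $\bar n$ is $\approx0$. Moreover, $|P_{i+1}^\perp\bar n|^2\approx b-b_{i+1}>0$. Therefore $P_{i+1}'Y(w)\approx P_{i+1}'Y(w_i)$, and
$$
|P_{i+1}'Y(w)|^2\lesssim\eta'(q_i).
$$

The components of $w$ and $Y(w)$ along $\bar n$ are approximately $s=R/\sqrt b$ and $v=\eta'(R)/\sqrt{\eta'(b)}$. Apply Lemma B.1 with $z_i=|(P_{i+1}'-P_i')Y(w)|$, with $F=\eta'-v^2$ up to the error above, and with the function $\min\{u,\psi\}$, where $u\in[\psi(1),\psi(s^2)]$. For $q=|w|^2$, this gives
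$$
\langle w,Y(w)\rangle\lesssim sv+\frac u2\big(\eta'(s^2)-v^2\big)+\frac12\int_{s^2}^q\kappa_t(\min\{u,\psi(t)\})\,dt .
$$
Since $\kappa_t(\min\{u,\psi\})\ge\kappa_t(\psi)$ on $[q,1]$, the right side is at most $B(s,u)+\lambda R-K(1)+K(q)$, with $B$ as in Lemma B.2. That lemma completes the proof. ∎

### A.4 Strategies on a Band

In this subsection, $\eta$ is any polynomial as in Section 4, $q<1$, and $\phi$ is the minimizer in (1). Write
$$
\theta(t)=\eta(q+t)-\eta(q)-\eta'(q)t=\sum_{r\ge2}\theta_r(t),
$$
where $\theta_r$ is a monomial of degree $r$. Let $h=\sum_rh_r$ be the centered Gaussian polynomial on $\mathbb R^D$ with covariance $\theta(\tau\cdot\tau')/D$, split into homogeneous parts. For a probability measure $\pi$ on the sphere $|\tau|^2=1-q$, let
$$
W(\pi)=\int h\,d\pi-\frac{\mathrm{KL}(\pi\|\mathrm{unif})}{\beta D}+\frac{\log(1-q)}{2\beta}.
$$

An orthonormal sequence $(e_i)$ with spans $E_i$ is *adapted* if there is a filtration $(\mathcal G_i)$ with the following properties: $e_{i+1}$ and $h_{E_i}^{\le1}$ are $\mathcal G_i$-measurable, and $h_{E_i}^{\ge2}$ is fresh given $\mathcal G_i$. For type $\nabla$, we call $\pi$ *admissible* if it is supported in the span of a given adapted sequence of length $o(D)$. For the other types, every $\pi$ is admissible.

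**Lemma A.5.**

(i) The supremum of $W$ over admissible $\pi$ is at most $T_\star(\eta,q)+o(1)$.

(ii) For each small $\varepsilon>0$ there is an admissible $\pi$, depending only on $h$, such that w.h.p.
$$
W(\pi)\ge T_\star(\eta,q)-\varepsilon,\qquad \iint(\tau\cdot\tau')^2d\pi\,d\pi\le\varepsilon,\qquad
\Big|\int h_r\,d\pi-\mathcal E_r\Big|\le C\sqrt\varepsilon ,
$$
where $\mathcal E_r=\int_q^1\theta_r''(t-q)\phi(t)\,dt$. For non-thermal types, $\pi$ is uniform on boundedly many points. For type $\nabla$, it is computed with boundedly many queries.

*Proof of (i).* For $\star\ne\nabla$, this follows from the Gibbs variational principle and (G3), after the substitution in Lemma A.1.

For type $\nabla$, fix coefficients $\alpha_i$ with $\sum_i\alpha_i^2=1-q$. Put $\tau_i=\sum_{l\le i}\alpha_le_l$ and $q_i=|\tau_i|^2$, and let
$$
g_i=P_{E_i}^\perp\big[\nabla h(\tau_i)-\nabla h(\tau_{i-1})\big],\qquad S_i=\sum_{l\le i}g_l,\qquad z_i=\langle e_{i+1},S_i\rangle .
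$$
Given $\mathcal G_{i-1}$, the vector $g_i$ is centered Gaussian with covariance $(\theta'(q_i)-\theta'(q_{i-1}))P^\perp_{E_i}/D$. Since $\nabla h(0)=0$,
$$
h(\tau_{i+1})-h(\tau_i)=\alpha_{i+1}z_i+\epsilon_{i+1}. \tag{6}
$$
Here $\epsilon_{i+1}$ is conditionally centered Gaussian with variance at most $(\theta(q_{i+1})-\theta(q_i))/D$.

Thus $\mathbb Ee^{\langle u,S_i\rangle}\le e^{|u|^2\theta'(q_i)/2D}$ for all $u\in\mathbb R^D$. Integrating over a Gaussian $u$ gives $\mathbb Ee^{sD|S_i|^2/2\theta'(q_i)}\le(1-s)^{-D/2}$ for $0<s<1$, whenever $q_i>0$. So for each $\delta>0$, with probability $1-e^{-cD}$, we have $|\sum_i\epsilon_i|\le\delta$ and $|S_i|^2\le\theta'(q_i)+\delta$ for all $i$.

For $l\le i$ we have $z_l=\langle e_{l+1},S_i\rangle$, and hence $\sum_{l\le i}z_l^2\le|S_i|^2$. Lemma B.1 with the function $(\theta'')^{-1/2}$ bounds $h$ at the final point by $\int_0^{1-q}\sqrt{\theta''}+C\delta$. A net of size $e^{o(D)}$ over $\alpha$, together with (G1), proves (i).

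*Proof of (ii), type $\nabla$.* Perform $k$ runs of $k$ steps. Each run starts from a unit vector orthogonal to all earlier vectors and continues with $e_{i+1}=g_i/|g_i|$. It gives coefficient $\sqrt{(1-q)/k}$ to its own vectors and zero to those of earlier runs. Then
$$
z_i=|g_i|=(\theta'(q_i)-\theta'(q_{i-1}))^{1/2}+o(1).
$$
By (6), the payoff of each output converges to a Riemann sum for $\int_0^{1-q}\sqrt{\theta''}$. The outputs are orthogonal. For large $k$, their uniform law satisfies the first two inequalities.

*Proof of (ii), finite $\beta$.* Let $h^t=th+\sqrt{1-t^2}\,h'$, where $h'$ is an independent copy of $h$. Let $\pi$ be the conditional expectation, given $h$, of the Gibbs measure of $h^t$. Convexity of KL, (G1) and (G3) give $W(\pi)\ge T_\star-C\sqrt{1-t}-o(1)$.

Let $R_{ij}$ be the normalized overlap between the $i$-th Gibbs sample of $h$ and the $j$-th Gibbs sample of $h^t$. Put $g(t)=\mathbb E\langle R_{11}^2\rangle_t$. The expected squared overlap under $\pi$ is $(1-q)^2g(t^2)$. So it suffices to show that $g(t)\to0$ for every $t<1$.

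We have $|\theta(r)|\le Cr^2$, and all the $R_{ij}$ have the same law. Gaussian integration by parts and the rearrangement inequality therefore give, for $\ell\ge0$,
$$
\partial_t\,\mathbb E\langle e^{\ell DR_{11}^2}\rangle_t\le C\beta^2D\,\mathbb E\langle R_{11}^2e^{\ell DR_{11}^2}\rangle_t .
$$
Hence $\mathbb E\langle e^{(1/4-C\beta^2t)DR_{11}^2}\rangle_t$ is nonincreasing while the exponent is nonnegative. At $t=0$ it is bounded, because $R_{11}$ is then the overlap of two independent uniform vectors. So $g(t_0)\to0$ for some $t_0>0$.

The Hermite expansion of $\langle\tau\tau^\top\rangle$ in the disorder shows that $g(t)=\sum_ig_it^i$ with $g_i\ge0$ and $\sum_ig_i\le1$. Thus each $g_i\to0$, and $g(t)\to0$ for all $t<1$.

*Proof of (ii), type $\infty$.* By (G1), $T_\beta\to T_\infty$ as $\beta\to\infty$. Take the preceding measure at a large $\beta$, and draw $k$ independent points from it. By Chebyshev's and Markov's inequalities, for large $k$ some realization has a uniform law that satisfies the first two inequalities, after adjusting $\varepsilon$.

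*The third inequality.* Apply (i) to $h+sh_r$, whose mixture is $\theta+(2s+s^2)\theta_r$, and use $\phi$ as a trial function. This gives
$$
W(\pi)+s\int h_r\,d\pi\le T_\star(\eta,q)+(s+s^2/2)\mathcal E_r+o(1).
$$
Take $s=\pm\sqrt\varepsilon$. ∎

### A.5 Proof of Theorem 6

We construct $\mu$. The construction of $\nu$ is symmetric and uses the same root. Fix $\varepsilon$, $J$ and $k$, and put
$$
\Gamma(R)=\gamma_x\int_a^1\xi_{11}(t,R)\phi_x(t)\,dt .
$$

**The minimizer's strategy.** If $a=1$, take $\mu=\delta_m$. Otherwise, for $\tau\perp V_J^x$, expand
$$
H(m+\tau,y)=H(m,y)+\langle\tau,\nabla_xH(m,y)\rangle+\sum_{r\ge2}f_r(\tau,y),
$$
where $f_r$ is homogeneous of degree $r$ in $\tau$. By (G2), given $\mathcal F_J$, the $f_r$ are independent centered Gaussian processes. Their covariances are $(\tau\cdot\tau')^r\,\partial_1^r\xi(a,y\cdot y')/(r!\,L)$.

Up to a factor $1+o(1)$, $h=-\sum_rf_r(\cdot,n)$ is the band model for $(\eta_x,a)$. Take $\pi$ from Lemma A.5(ii), and let $\mu$ be the law of $m+\tau$ with $\tau\sim\pi$.

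For a thermal player, we also replace $m$ by a uniform point in the ball of radius $1/L$ around $m$ in $V_J^x$, and rescale $\tau$ so that the sum is a unit vector. This changes payoffs by $o(1)$ and gives
$$
\mathrm{KL}(\mu\|\mathrm{unif})=\mathrm{KL}(\pi\|\mathrm{unif})-\frac N2\log(1-a)+O(\log L).
$$
Properties 1–3 of the theorem follow from Lemma A.5.

**The payoff that the maximizer faces.** By Gaussian regression,
$$
f_r(\tau,y)=\rho_r(n\cdot y)f_r(\tau,n)+f_r'(\tau,y),\qquad \rho_r(R)=\frac{\partial_1^r\xi(a,R)}{\partial_1^r\xi(a,b)} .
$$
Here we omit those $r$ for which $f_r\equiv0$. The remainder $f_r'$ is independent of $h$, and hence of $\pi$.

The covariance of $\int f_r'(\tau,\cdot)\,d\pi$ carries the factor $\iint(\tau\cdot\tau')^r\,d\pi\,d\pi\le\varepsilon$. By (G1), its supremum norm is at most $C\sqrt\varepsilon$ w.h.p. Also $|\int\tau\,d\pi|\le\varepsilon^{1/4}$, which controls the linear term.

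Taylor's formula gives $\sum_r\rho_r(R)\mathcal E_r=\Gamma(R)$. Lemma A.5(ii) therefore yields, w.h.p.,
$$
\sup_y\Big|\int H(x,y)\,d\mu(x)-H(m,y)+\Gamma(n\cdot y)\Big|\le C\varepsilon^{1/4},\qquad
\mathrm{cost}_x(\mu)\le\Gamma(b)-T_x(\eta_x,a)+C\sqrt\varepsilon . \tag{7}
$$
Both bounds are trivial when $a=1$.

**The maximizer's reply.** For every unit vector $y$, there is $j\in\{J,\dots,J+k-1\}$ with $|P_{j+1}y-P_jy|^2\le1/k$. Put $w=P_jy$. Then $n\cdot y=n\cdot w$ and $\nabla_yH(m,w)\in V_{j+1}^y$, so
$$
H(m,y)\le H(m,w)+h_{j,w}(y-w)+Ck^{-1/2}. \tag{8}
$$
Here $h_{j,w}(\tau)$, for $\tau\perp V_j^y$, is the part of $H(m,w+\tau)$ of degree at least two in $\tau$. Given $\mathcal F_j$, it is the band model for $(\eta,|w|^2)$, up to a factor $1+o(1)$.

For each $j$, apply Lemma A.5(i) at the points of a finite net of the unit ball of $V_j^y$. By (G1), the bounds extend to all $w$. The three types are handled as follows.

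- For a perfectly rational maximizer, we maximize (8) over $y-w$.
- For a thermal maximizer, the optimal reply is worth a log-partition function. We split that integral according to $j$ and disintegrate over $w$. The density of $w$ is at most $CM^{d/2}(1-|w|^2)^{(M-d-2)/2}$, where $d=\dim V_j^y$. This produces the logarithmic term in (1).
- For a gradient-limited maximizer, we continue the chain from $V_j$ by adjoining its query points and then its output. By (G2), $y-w$ lies in the span of a sequence of length $o(L)$ that is adapted to each $h_{j,w}$. Payoffs are bounded, so we may average over the algorithm's seed.

For a maximizer of type $\star$, we obtain
$$
\int[H(m,y)-\Gamma(n\cdot y)]\,d\nu'-\mathrm{cost}_y(\nu')\le\sup_{w}\big[H(m,w)-\Gamma(n\cdot w)+T_\star(\eta,|w|^2)\big]+Ck^{-1/2}+o(1), \tag{9}
$$
where $w$ ranges over the unit ball of $V_{J+k}^y$.

**Conclusion.** We have $\Lambda_y(R)=\gamma_x\chi_x\xi_1(a,R)+\Gamma(R)$. By Assumption 1, this is a nonnegative combination of $R$ and even powers of $R$. It is therefore convex, and
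$$
\lambda(R-b)-\Lambda_y(R)\le-\Lambda_y(b)\qquad\text{for all }R\in[-1,1].
$$
Moreover, $\Lambda_y(b)-\Gamma(b)=\sqrt{a\eta_x'(a)}$. Combining (7), (9) and Lemma A.4 gives, w.h.p.,
$$
U(\mu,\nu')\le\mathcal P(a,b)+\sup_{q}\big[K(q)+T_\star(\eta,q)\big]-T_y(\eta,b)+C\big(\varepsilon^{1/4}+\delta_J+k^{-1/2}\big). \tag{10}
$$
When $\star$ is the maximizer's prescribed type, the supremum is at most $T_y(\eta,b)$ by Lemma A.2(i). Taking $J,k$ large and $\varepsilon$ small proves the first bound of the theorem. The second bound is symmetric.

For $\star\ne\nabla$, the bound holds for all $\nu'$ simultaneously, which gives the convergence of the value. Playing the strategies of two different saddles against each other shows that their values agree. ∎

### A.6 Proof of Corollary 7

In the first case, the minimizers in (1) for the types $\infty$ and $\nabla$ coincide. So $(a,b)$ is also a saddle when the maximizer is gradient-limited, and it has the same value. Theorem 6 applies.

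In the second case, take $\mu$ for two perfectly rational players, and use (10) with $\star=\nabla$. Since $\kappa_t\ge2\sqrt{\eta''(t)}$, the supremum in (10) is at most $K(1)$. Also $K(1)\le T_\infty(\eta,b)$, with equality only if $\phi=\psi$ on $[b,1)$.

Suppose $\phi=\psi$. Then $\eta''\phi\le1/\phi$ pointwise. Optimality under multiplication of $\phi$ by a constant gives $\int\eta''\phi=\int1/\phi$. Hence $\phi=(\eta'')^{-1/2}$, so this function is concave, contrary to the hypothesis. Thus $K(1)<T_\infty(\eta,b)$, and any positive $c$ below the difference works. ∎

## Appendix B: Mathematical Preliminaries

### B.1 Gaussian Facts

**(G1) Uniform bounds.** With probability $1-e^{-cL}$, $H$ and its first two derivatives are bounded by $C$ on the product of the unit balls. The suprema also have bounded expectation. This follows from the standard net bound on the injective norm of a Gaussian tensor; see [20] for the method. The same holds for single-player models.

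**(G2) Conditioning.** For a split subspace $V$, write $H=H_V^{\le1}+H_V^{\ge2}$ according to the degree in the coordinates of $V^\perp$. Knowing $H_V^{\le1}$ is equivalent to knowing $H$ and $\nabla H$ on $V$. For deterministic $V$, the two parts are independent.

Let $V_0\subset V_1\subset\cdots$ be split subspaces with $V_0=\{0\}$. Let $\mathcal F_j$ be generated by an independent seed and by $(V_i,H_{V_i}^{\le1})_{i\le j}$. Suppose that each $V_{j+1}$ is $\mathcal F_j$-measurable. Then, given $\mathcal F_j$, the polynomial $H_{V_j}^{\ge2}$ is *fresh*: it has the law that it would have for a deterministic $V_j$. This follows by induction. Each step reveals an orthogonal projection of a standard Gaussian vector, and the projection is chosen independently of that vector.

**(G3) The Crisanti–Sommers formula** [23, 5, 6, 18]. Let $\theta$ be a polynomial with nonnegative coefficients and $\theta(0)=\theta'(0)=0$. Let $h$ be the centered Gaussian process on the unit sphere of $\mathbb R^D$ with covariance $\theta(\sigma\cdot\sigma')/D$, and let $d\sigma$ be the uniform probability measure. For $\beta\in(0,\infty]$, in probability and in mean,
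$$
\frac1{\beta D}\log\int e^{\beta Dh}\,d\sigma\ \longrightarrow\ \frac12\inf_{\phi\in\mathcal C_\beta(0)}\int_0^1\Big[\theta''\phi+\frac1\phi-\frac1{\beta(1-t)}\Big]dt .
$$
For $\beta=\infty$, the left side means $\max h$.

For finite $\beta$, the usual statement uses $\phi(t)=\beta\int_t^1\zeta$, where $\zeta$ is a distribution function equal to one near $t=1$. The infimum is the same, because $\min\{\phi+\delta,\beta(1-t)\}$ has this form.

### B.2 Two Deterministic Inequalities

**Lemma B.1.** Let $q_0\le\dots\le q_j$. Let $F$ be nondecreasing and $C^1$, and let $\phi$ be positive and nonincreasing. If $\sum_{l=0}^iz_l^2\le F(q_i)$ for all $i<j$, and $F(q_0)\ge0$, then
$$
\sum_{i<j}\sqrt{q_{i+1}-q_i}\,|z_i|\le\frac12\phi(q_0)F(q_0)+\frac12\int_{q_0}^{q_j}\Big(\frac1\phi+F'\phi\Big)dt .
$$

*Proof.* Bound the $i$-th term by $(q_{i+1}-q_i)/2\phi(q_i)+\phi(q_i)z_i^2/2$. Summation by parts gives
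$$
\sum_i\phi(q_i)z_i^2\le\phi(q_0)F(q_0)+\sum_{i\ge1}\phi(q_i)\big(F(q_i)-F(q_{i-1})\big).
$$
By monotonicity of $\phi$, both sums are bounded by the corresponding integrals. ∎

**Lemma B.2.** In the setting of (4), let $v(s)=\eta'(s\sqrt b)/\sqrt{\eta'(b)}$ and
$$
B(s,u)=sv(s)-\lambda s\sqrt b+\frac u2\big(\eta'(s^2)-v(s)^2\big)+\frac12\int_{s^2}^1\kappa_t(\min\{u,\psi(t)\})\,dt .
$$
For every $s\in[-1,1]$ there is $u\in[\psi(1),\psi(s^2)]$ such that
$$
B(s,u)\le B(\sqrt b,\hat\chi)=\sqrt{b\eta'(b)}-\lambda b+K(1).
$$

*Proof.* Put $R=s\sqrt b$, so that $v'(s)=\chi\eta''(R)$. The Cauchy–Schwarz inequality on the coefficients of $\eta$ gives
$$
v^2\le\eta'(s^2),\qquad \eta''(R)^2\le\eta''(s^2)\,\eta''(b). \tag{11}
$$

*Case $0\le s\le\sqrt b$.* Take $u=\hat\chi$, and let $\Delta(s)=\hat\chi v(s)-s$. Then
$$
B(s,\hat\chi)=\text{const}-\frac{\Delta(s)^2}{2\hat\chi}-\lambda s\sqrt b .
$$
The function $\Delta$ is convex on $[0,1]$, with
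$$
\Delta(\sqrt b)=\sqrt b\,(\hat\chi/\chi-1)\ge0,\qquad \Delta'(\sqrt b)=\chi\hat\chi\eta''(b)-1 .
$$
Hence $\Delta^2$ lies above its tangent at $\sqrt b$. By (4), $\Delta(\sqrt b)\Delta'(\sqrt b)=-\hat\chi\lambda\sqrt b$. Therefore $B(s,\hat\chi)\le B(\sqrt b,\hat\chi)$.

*Case $\sqrt b\le s\le1$.* Let $B^*(s)$ be the minimum of $B(s,u)$ over $u\in[\psi(1),\hat\chi]$. It is continuous in $s$. By (11), $B$ is nondecreasing in $u$ for $u\ge\psi(s^2)$, so some minimizer satisfies $u\le\psi(s^2)$. For such $u$,
$$
\partial_sB=\Big(v-\frac su\Big)\big(1-u\chi\eta''(R)\big)-\lambda\sqrt b .
$$

The second factor lies in $[0,\,1-u\chi\eta''(b)]$. This follows from (11), from $u\le\eta''(s^2)^{-1/2}$, and from $R\ge b$.

For the first factor, note that $\eta''\le u^{-2}$ on $[b,s^2]$. Thus
$$
v^2\le\eta'(s^2)\le\eta'(b)+\frac{s^2-b}{u^2},\qquad\text{that is,}\qquad v^2-\frac{s^2}{u^2}\le b\Big(\frac1{\chi^2}-\frac1{u^2}\Big).
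$$
Also $v+s/u\ge\sqrt b\,(1/\chi+1/u)$. So the first factor is either nonpositive or at most $\sqrt b\,(1/\chi-1/u)$.

In the latter case, the product of the two factors is at most $\sqrt b\,[\kappa_b(\chi)-\kappa_b(u)]$. This is at most $\lambda\sqrt b$, because $\kappa_b$ decreases on $(0,\hat\chi]$. In both cases $\partial_sB\le0$. The upper right derivative of $B^*$ is therefore nonpositive, and $B^*(s)\le B^*(\sqrt b)\le B(\sqrt b,\hat\chi)$.

*Negative arguments.* Let $s>0$ and $u\le\psi(s^2)$. It suffices to show that $B(-s,u)\le B(s,u)$. By Assumption 1, $\eta'=\eta'(0)+\omega$, where $\omega$ is odd with nonnegative coefficients. A direct computation gives
$$
B(-s,u)-B(s,u)=\frac{2s}{\sqrt b}\Big[\lambda b-\chi\eta'(0)\Big(1-u\chi\frac{\omega(R)}R\Big)\Big].
$$
Let $\rho=\chi\sqrt{\eta''(b)}\le1$. Since $\omega(R)/R\le\eta''(R)$, inequality (11) gives $u\chi\,\omega(R)/R\le\rho$. Next,
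$$
\lambda\le\kappa_b(\chi)-2\sqrt{\eta''(b)}=\frac{(1-\rho)^2}\chi,\qquad
\frac{b(1-\rho)}{\chi^2}\le\frac{b(1-\rho^2)}{\chi^2}=\eta'(b)-b\eta''(b)\le\eta'(0).
$$
Hence $\lambda b\le\chi\eta'(0)(1-\rho)$, and the bracket is nonpositive. ∎
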